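\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ima}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}

\begin{document}

\title{\LARGE A rank--nullity proof of the dimension theorem\\
in eigenstructure assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

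\begin{abstract}
This paper concerns the subspace spanned by the state components of the
kernels of the Rosenbrock matrix at $h$ distinct points. Padula, Ferrante
and Ntogramatzidis proved that, if no point is an invariant zero, its
dimension is that of $\gV^\star\cap\gS_h$, where $\gV^\star$ is the
supremal output-nulling subspace and $\gS_h$ is the $h$-th term of the
input-containing sequence. We give a short proof which exchanges the
kernels, one at a time, for steps of that sequence. Each exchange is an
application of the rank--nullity theorem, and no canonical form,
determinant or pole placement is needed. The argument applies to any
distinct complex points, and shows that each invariant zero among them adds
its geometric multiplicity to the dimension. The same exchange gives the
companion result of those authors: the reachability subspace on the span is
the supremal output-nulling subspace contained in $\gS_h$.
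\end{abstract}

\section{Introduction}

A linear time-invariant system can be studied through its matrix pencils or
through its invariant subspaces, and eigenstructure assignment uses both
descriptions. Moore \cite{Moore} showed that the closed-loop eigenvectors
available for an eigenvalue $\lambda_i$ are found in the kernel of
$[\,A-\lambda_i I\;\;B\,]$. Moore and Laub \cite{MooreLaub} used the
kernels of the Rosenbrock matrix in the same way to compute the supremal
output-nulling reachability subspace. In both settings one collects the
state components of a basis of the $i$-th kernel in a matrix $V_i$, and
selects independent columns from $[\,V_1\;\cdots\;V_h\,]$.

Padula, Ferrante and Ntogramatzidis \cite{PFN} determined how many
independent columns there are. Their main theorem \cite[Thm.~3]{PFN} states
that, for distinct $\lambda_1,\dots,\lambda_h$ which are not invariant
zeros,
\begin{equation}\label{eq:PFN}
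\rank[\,V_1\;\cdots\;V_h\,]=\dim(\gV^\star\cap\gS_h).
\end{equation}
When the set of points is also self-conjugate, they identified the
reachability subspace on the span of these columns
\cite[Thm.~5]{PFN}.\footnote{Numbering and comparisons refer to the arXiv
text \cite{PFN}. The authors' later journal paper \cite{PFN21} has not been
consulted.} Their proof of \eqref{eq:PFN} first treats systems without
outputs, by means of a preliminary feedback and a determinant of
Vandermonde type. The general case is reduced to this one through a
three-block decomposition of the system, the Smith form of one block, and
the kernel of a block Toeplitz matrix of Markov parameters.

Two other routes are suggested by the literature. Without outputs, and away
from the spectrum of $A$, the span is a block rational Krylov subspace
(see, e.g., \cite{MasseiRobol}), and partial fractions can replace the
determinant. This leaves the preliminary feedback and the reduction of the
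general case to be done. Alternatively, one can put the pencil in Kronecker
form and examine the kernels block by block, as in
\cite[Sec.~7]{Zakharevich} and \cite[Sec.~2.2.2]{Kozlov}. This rests on the
classification of singular pencils.

The aim of this paper is to obtain \eqref{eq:PFN} directly from the
definitions. We join its two sides by the subspaces
\[
\ima[\,V_1\;\cdots\;V_k\,]+(\gV^\star\cap\gS_{h-k}),\qquad k=0,\dots,h.
\]
Two consecutive terms are images of one subspace under two maps whose
kernels are known, so the rank--nullity theorem compares their dimensions.
The points need only be distinct: we obtain a formula that allows invariant
zeros and reduces to \eqref{eq:PFN} when there are none among the points.
Following the same subspaces in both directions then proves
\cite[Thm.~5]{PFN}, again with invariant zeros allowed.

Some ingredients have precedents. The pencil formed by the two projections
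of a linear relation, and the comparison of their kernels, appear in
\cite[Sec.~2]{Zakharevich}. Lemma~\ref{lem}(b) below is a form of the known
shift invariance of chains at infinity \cite[Lemmas~2.1 and~3.1]{BSTW}.
Changing one pole at a time is a familiar device in rational Krylov methods
\cite{BerljafaGuttel,CMVW}. The last step in the proof of
Theorem~\ref{th:reach} adapts the argument of \cite[Lemma~6]{PFN}. None of
these results is assumed here.

{\bf Notation:} We write $\ima M$ and $\ker M$ for the image and the kernel
of a linear map $M$, and $M^{-1}\gE$ for the inverse image of a subspace
$\gE$. For a square matrix $M$, we set
$\langle M\,|\,\gE\rangle=\gE+M\gE+M^2\gE+\cdots$.

\section{Geometric preliminaries}

Let $(A,B,C,D)$ be a real quadruple with $n$ states and $m$ inputs, in
continuous or discrete time. No rank assumption is made, and $C$ and $D$
may be empty. Since eigenvalues may be complex, we take $\gX=\CC^n$ and
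$\gU=\CC^m$.\footnote{The constructions below commute with complex
conjugation. Thus $\gV^\star$, $\gS_j$ and $\gV^\star_{\gS_j}$ are the
complexifications of their real counterparts, and so is $\gR_\gV$ when
$\gV$ is the complexification of a real subspace. Dimensions and inclusions
are unaffected.} The definitions are the standard ones \cite{TSH}.

A subspace $\gV\subseteq\gX$ is \emph{output nulling} if for each $x\in\gV$
there is $u\in\gU$ with $Ax+Bu\in\gV$ and $Cx+Du=0$. Choosing such inputs
on a basis of $\gV$ gives a \emph{friend} of $\gV$, that is, a matrix $F$
with $(A+BF)\gV\subseteq\gV\subseteq\ker(C+DF)$. Sums of output-nulling
subspaces are output nulling, so every subspace $\gE$ contains a largest
one, $\gV^\star_\gE$. We set $\gV^\star=\gV^\star_\gX$. The
\emph{reachability subspace} on an output-nulling subspace $\gV$ with
friend $F$ is
\[
\gR_\gV=\langle A+BF\,|\,\gL_\gV\rangle,\qquad\text{where}\quad
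\gL_\gV=\gV\cap B\ker D .
\]
It is an output-nulling subspace of $\gV$, with the same friend. We set
$\gR^\star=\gR_{\gV^\star}$.

We use three immediate consequences of these definitions. In the last two,
$F$ is a friend of $\gV$.

\smallskip\noindent
{\bf (F1)} \emph{If $x\in\gE$, $Cx+Du=0$ and
$Ax+Bu\in\gV^\star_\gE+\spn\{x\}$, then $x\in\gV^\star_\gE$.}
Indeed, $\gV^\star_\gE+\spn\{x\}$ is then an output-nulling subspace of
$\gE$.

\smallskip\noindent
{\bf (F2)} \emph{For each $x\in\gV$,}
\[
\gV\cap\{Ax+Bu \mid u\in\gU,\ Cx+Du=0\}=(A+BF)x+\gL_\gV .
\]
Indeed, for $u=Fx+w$ we have $Cx+Du=Dw$ and $Ax+Bu=(A+BF)x+Bw$.

\smallskip\noindent
{\bf (F3)} \emph{For each $\lambda\in\CC$, we have
$\gR_\gV=(A+BF-\lambda I)\gR_\gV+\gL_\gV$.}
Indeed, subtracting $\lambda I$ from a matrix preserves its invariant
subspaces, so $\gR_\gV=\langle A+BF-\lambda I\,|\,\gL_\gV\rangle$.

\smallskip
By (F2), neither $\gR_\gV$ nor the map induced by $A+BF$ on $\gV/\gR_\gV$
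depends on the friend. The eigenvalues of the induced map on
$\gV^\star/\gR^\star$ are the \emph{invariant zeros}. We write
$\gamma(\lambda)$ for the geometric multiplicity of $\lambda$ as an
eigenvalue of this map, so that $\gamma(\lambda)=0$ exactly when $\lambda$
is not an invariant zero. For a friend $F$ of $\gV^\star$, this number is
the codimension of $(A+BF-\lambda I)\gV^\star+\gR^\star$ in $\gV^\star$.
Hence, by (F3),
\begin{equation}\label{eq:gamma}
\gamma(\lambda)=\dim\gV^\star
-\dim\bigl((A+BF-\lambda I)\gV^\star+\gL_{\gV^\star}\bigr).
\end{equation}

Finally, the \emph{input-containing sequence} is
\begin{equation}\label{eq:S}
\gS_0=\{0\},\qquad
\gS_{j+1}=\{Ax+Bu\mid x\in\gS_j,\ u\in\gU,\ Cx+Du=0\}.
\end{equation}
It is non-decreasing, by induction on $j$. When $C$ and $D$ are empty, we
have $\gV^\star=\gX$ and $\gS_j=\ima[\,B\;\;AB\;\cdots\;A^{j-1}B\,]$, and
the invariant zeros are the uncontrollable eigenvalues of $(A,B)$.

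\section{Eigenstructure assignment preliminaries}

Given $\lambda_1,\dots,\lambda_h\in\CC$, let
$\left[\begin{smallmatrix}V_i\\ W_i\end{smallmatrix}\right]$ be a basis
matrix of $\ker P_{\lambda_i}$, where $V_i$ has $n$ rows and
\[
P_\lambda=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}
\]
is the Rosenbrock matrix. Thus
\begin{equation}\label{eq:VW}
AV_i+BW_i=\lambda_iV_i,\qquad CV_i+DW_i=0 .
\end{equation}
Put $\gK_0=\{0\}$ and $\gK_k=\ima[\,V_1\;\cdots\;V_k\,]$. By
\eqref{eq:VW}, each $\gK_k$ is output nulling. If the set of the
$\lambda_i$ is self-conjugate, then $\gK_h$ is the complexification of a
real subspace.

We abbreviate $\gT_j=\gV^\star\cap\gS_j$, and define
\begin{equation}\label{eq:H}
\gH_k=\gK_k+\gT_{h-k},\qquad k=0,\dots,h .
\end{equation}
The subspaces to be compared are $\gH_0=\gV^\star\cap\gS_h$ and
$\gH_h=\gK_h$.

\section{Main results}

We begin with systems without outputs, for which the result is
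\cite[Thm.~2]{PFN}. The general proof does not rely on this case, but the
idea is easiest to see here.

\begin{theorem}\label{th:pair}
Let $C$ and $D$ be empty, and let $\lambda_1,\dots,\lambda_h$ be distinct
complex numbers, none of which is an uncontrollable eigenvalue of $(A,B)$.
Then
\[
\rank[\,V_1\;\cdots\;V_h\,]=\rank[\,B\;\;AB\;\cdots\;A^{h-1}B\,].
\]
\end{theorem}

\begin{IEEEproof}
Let $1\le k\le h$. Since
$(A-\lambda_kI)V_i=(\lambda_i-\lambda_k)V_i-BW_i$ and
$(A-\lambda_kI)\gS_j+\ima B=\gS_{j+1}$, the matrix
$[\,A-\lambda_kI\;\;B\,]$ maps $\gH_k\oplus\gU$ onto $\gH_{k-1}$. Its
kernel lies in $\gH_k\oplus\gU$, because $\ima V_k\subseteq\gH_k$, and has
dimension $m$, because $\lambda_k$ is not uncontrollable. Hence
$\dim\gH_k+m=\dim\gH_{k-1}+m$, and so $\dim\gH_h=\dim\gH_0$.
\end{IEEEproof}

In the presence of outputs, we replace $\gX\oplus\gU$ by
\[
\gN=\{(x,u)\in\gX\oplus\gU\mid Ax+Bu\in\gV^\star,\ Cx+Du=0\},
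\]
and consider the maps $\pi,\pi_\lambda:\gN\to\gX$ given by
\[
\pi(x,u)=x,\qquad \pi_\lambda(x,u)=(A-\lambda I)x+Bu .
\]
Their kernels and inverse images are always taken in $\gN$. The next lemma
expresses the objects of the previous sections in terms of these maps.

\begin{lemma}\label{lem}
For all $\lambda\in\CC$ and $j\ge0$:
\begin{itemize}
\item[(a)] $\ima\pi=\gV^\star$ and $\ker\pi_\lambda=\ker P_\lambda$;
\item[(b)] $\pi_\lambda(\pi^{-1}\gT_j)=\gT_{j+1}$;
\item[(c)] $\dim\ker\pi_\lambda=\dim\ker\pi+\gamma(\lambda)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) By (F1), $\ima\pi\subseteq\gV^\star$, and equality holds because
$\gV^\star$ is output nulling. If $(x,u)\in\ker P_\lambda$, then (F1) gives
$x\in\gV^\star$, so $Ax+Bu=\lambda x\in\gV^\star$. Thus
$\ker P_\lambda\subseteq\gN$, and the two kernels coincide.

(b) By (a), $\pi^{-1}\gT_j=\pi^{-1}\gS_j$. For $\lambda=0$ the claim is
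therefore \eqref{eq:S}, intersected with $\gV^\star$. Since
$\pi_\lambda=\pi_0-\lambda\pi$ and $\gT_j\subseteq\gT_{j+1}$, it follows
that
\[
\pi_\lambda(\pi^{-1}\gT_j)+\gT_j=\gT_{j+1}.
\]
The summand $\gT_j$ can be dropped: it is zero for $j=0$, and for $j\ge1$
induction gives
$\gT_j=\pi_\lambda(\pi^{-1}\gT_{j-1})\subseteq\pi_\lambda(\pi^{-1}\gT_j)$.

(c) Let $F$ be a friend of $\gV^\star$. By (a) and (F2),
$\ima\pi_\lambda=(A+BF-\lambda I)\gV^\star+\gL_{\gV^\star}$. Thus
\eqref{eq:gamma} reads $\gamma(\lambda)=\rank\pi-\rank\pi_\lambda$, and the
two maps have the same domain.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\lambda_1,\dots,\lambda_h$ be distinct complex numbers. Then
\[
\rank[\,V_1\;\cdots\;V_h\,]
=\dim(\gV^\star\cap\gS_h)+\sum_{i=1}^h\gamma(\lambda_i).
\]
In particular, \eqref{eq:PFN} holds if and only if no $\lambda_i$ is an
invariant zero.
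\end{theorem}

\begin{IEEEproof}
For $1\le k\le h$, consider the subspace
\[
\gM_k=\ker\pi_{\lambda_1}+\cdots+\ker\pi_{\lambda_k}+\pi^{-1}\gT_{h-k}
\]
of $\gN$. On $\ker\pi_{\lambda_i}$ we have
$\pi_{\lambda_k}=(\lambda_i-\lambda_k)\pi$, and the scalar vanishes only
for $i=k$. Hence, by Lemma~\ref{lem}(a) and (b),
\begin{equation}\label{eq:exchange}
\pi\,\gM_k=\gK_k+\gT_{h-k}=\gH_k,\qquad
\pi_{\lambda_k}\gM_k=\gK_{k-1}+\gT_{h-k+1}=\gH_{k-1}.
\end{equation}
Since $\gM_k$ contains both $\ker\pi$ and $\ker\pi_{\lambda_k}$, the
rank--nullity theorem gives
\[
\dim\gH_k+\dim\ker\pi=\dim\gM_k=\dim\gH_{k-1}+\dim\ker\pi_{\lambda_k}.
\]
By Lemma~\ref{lem}(c), $\dim\gH_k-\dim\gH_{k-1}=\gamma(\lambda_k)$. Summing
over $k$ completes the proof.
\end{IEEEproof}

\begin{remark}
The maximality property of $\gK_h$ in \cite[Thm.~4]{PFN} is independent of
this count, and is not used in this paper. For completeness, call an
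output-nulling subspace \emph{admissible} if some complex friend makes the
closed-loop map on it diagonalizable with spectrum
$\{\lambda_1,\dots,\lambda_h\}$. Let $\gV$ be admissible, with such a
friend $F$. Each eigenvector $v\in\gV$ has $(v,Fv)\in\ker P_{\lambda_i}$
for some $i$, so $\gV\subseteq\gK_h$. Complete a basis of $\gV$ to a basis
of $\gK_h$ with columns of the $V_i$, and redefine $F$ on these to be the
matching columns of the $W_i$. By \eqref{eq:VW}, $\gK_h$ is admissible. It
is therefore the largest admissible subspace, provided that one exists.
Complex friends are needed for this statement. If $A=0$, $B=I_3$ and there
are no outputs, the real subspaces on which a real friend assigns the
spectrum $\{\pm\sqrt{-1}\}$ are the planes of $\mathbb{R}^3$, and none of
them is largest.
\end{remark}

\section{Reachability}

The identities \eqref{eq:exchange} also determine the reachability subspace
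on $\gK_h$. Since $\gM_k$ contains the kernels of both maps, they give
$\pi^{-1}\gH_k=\gM_k=\pi_{\lambda_k}^{-1}\gH_{k-1}$. That is, for distinct
$\lambda_1,\dots,\lambda_h$, for $1\le k\le h$ and for all $(x,u)\in\gN$,
\begin{equation}\label{eq:iff}
x\in\gH_k\quad\Longleftrightarrow\quad(A-\lambda_kI)x+Bu\in\gH_{k-1}.
\end{equation}
The following theorem contains \cite[Thm.~5]{PFN}.

\begin{theorem}\label{th:reach}
Let $\lambda_1,\dots,\lambda_h$ be distinct complex numbers. Then the
reachability subspace $\gR_h$ on $\gK_h=\ima[\,V_1\;\cdots\;V_h\,]$ equals
$\gV^\star_{\gS_h}$.
\end{theorem}

\begin{IEEEproof}
Write $\gW=\gV^\star_{\gS_h}$, and let $F$ be a friend of $\gK_h$.

First, we show that $\gR_h\subseteq\gW$. We have $\gR_h\subseteq\gH_h$.
Suppose that $\gR_h\subseteq\gH_k$ for some $k\ge1$. By (F3) and (F2),
applied to $\gK_h\subseteq\gV^\star$, every vector of $\gR_h$ has the form
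$(A-\lambda_kI)x+Bu$ with $x\in\gR_h$ and $(x,u)\in\gN$. Then
\eqref{eq:iff} gives $\gR_h\subseteq\gH_{k-1}$. By induction,
$\gR_h\subseteq\gH_0\subseteq\gS_h$. As $\gR_h$ is output nulling, it lies
in $\gW$.

Second, we show that $\gW\subseteq\gK_h$. We have $\gW\subseteq\gH_0$.
Suppose that $\gW\subseteq\gH_{k-1}$ for some $k\le h$, and let $x\in\gW$.
Choose $u$ with $Ax+Bu\in\gW$ and $Cx+Du=0$. Then $(x,u)\in\gN$ and
$(A-\lambda_kI)x+Bu\in\gW$, so \eqref{eq:iff} gives $x\in\gH_k$. By
induction, $\gW\subseteq\gH_h=\gK_h$.

Finally, we show that $\gW\cap\gS_j\subseteq\gR_h$ for $j=0,\dots,h$. This
is clear for $j=0$. Assume it for some $j<h$, and let
$z\in\gW\cap\gS_{j+1}$. By \eqref{eq:S}, $z=Ax+Bu$ with $x\in\gS_j$ and
$Cx+Du=0$. By (F1) with $\gE=\gS_h$, we have $x\in\gW$, and hence
$x\in\gR_h$. Since $z\in\gK_h$ by the second step, (F2) gives
$z\in(A+BF)x+\gL_{\gK_h}\subseteq\gR_h$. This completes the induction, and
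the case $j=h$ is $\gW\subseteq\gR_h$.
\end{IEEEproof}

\begin{remark}
Let the $\lambda_i$ be distinct, and let $F$ be any friend of $\gV^\star$.
Applying \eqref{eq:iff} with $u=Fx$ for $k=h,\dots,1$ describes the span
itself:
\[
\gK_h=\bigl\{x\in\gV^\star \;\big|\;
(A+BF-\lambda_1I)\cdots(A+BF-\lambda_hI)\,x\in\gS_h\bigr\}.
\]
\end{remark}

Returning to systems without outputs, we obtain \cite[Cor.~1]{PFN}, with
uncontrollable eigenvalues allowed.

\begin{corollary}
Let $C$ and $D$ be empty, and let $\lambda_1,\dots,\lambda_h$ be distinct
complex numbers. Then $\gR_h$ is the supremal $(A,B)$-controlled invariant
subspace of $\ima[\,B\;\;AB\;\cdots\;A^{h-1}B\,]$.
\end{corollary}

\begin{IEEEproof}
In this case the output-nulling subspaces are the controlled invariant
ones, and $\gS_h=\ima[\,B\;\;AB\;\cdots\;A^{h-1}B\,]$. Apply
Theorem~\ref{th:reach}.
\end{IEEEproof}

\begin{thebibliography}{99}

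\bibitem{BSTW}
T.~Berger, H.~de~Snoo, C.~Trunk, and H.~Winkler, ``Linear relations and
their singular chains,'' arXiv:2012.12547, 2020.

\bibitem{BerljafaGuttel}
M.~Berljafa and S.~G\"uttel, ``Generalized rational Krylov decompositions
with an application to rational approximation,'' \emph{SIAM J. Matrix Anal.
Appl.}, vol.~36, pp.~894--916, 2015.

\bibitem{CMVW}
D.~Camps, T.~Mach, R.~Vandebril, and D.~S. Watkins, ``On pole-swapping
algorithms for the eigenvalue problem,'' arXiv:1906.08672, 2019.

\bibitem{Kozlov}
I.~K. Kozlov, ``Realization of Jordan--Kronecker invariants by Lie
algebras,'' arXiv:2307.08642, 2023.

\bibitem{MasseiRobol}
S.~Massei and L.~Robol, ``Error formulas for block rational Krylov
approximations of matrix functions,'' arXiv:2504.05151, 2025.

\bibitem{Moore}
B.~C. Moore, ``On the flexibility offered by state feedback in
multivariable systems beyond closed loop eigenvalue assignment,''
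\emph{IEEE Trans. Automat. Control}, vol.~21, pp.~689--692, 1976.

\bibitem{MooreLaub}
B.~C. Moore and A.~J. Laub, ``Computation of supremal $(A,B)$-invariant and
controllability subspaces,'' \emph{IEEE Trans. Automat. Control}, vol.~23,
pp.~783--792, 1978.

\bibitem{PFN}
F.~Padula, A.~Ferrante, and L.~Ntogramatzidis, ``New geometric results in
eigenstructure assignment,'' arXiv:1910.10867, 2019.

\bibitem{PFN21}
F.~Padula, A.~Ferrante, and L.~Ntogramatzidis, ``Eigenstructure assignment
in linear geometric control,'' \emph{Automatica}, vol.~124, 109363, 2021.

\bibitem{TSH}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for
Linear Systems}. London: Springer, 2001.

\bibitem{Zakharevich}
I.~Zakharevich, ``Kronecker webs, bihamiltonian structures, and the method
of argument translation,'' arXiv:math/9908034, 1999.

\end{thebibliography}

\end{document}
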